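# Universality of the volume of random polytopes and of random images of convex bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Gamma$ be an $N\times n$ matrix, $N\ge n$, whose entries are independent, centered, uniformly subgaussian and of variance one. We prove that if $\ln N=o(n)$, then for every convex body $L\subset\mathbb R^N$ the volume radius of $\Gamma^*L$ is asymptotic, in probability, to a number determined by the $n$-th intrinsic volume of $L$. This number does not depend on the distribution of the entries. For $\pm1$ matrices the range $\ln N=o(n)$ cannot be enlarged. If $N=O(n)$ and the entries are copies of a fixed random variable, the subgaussian assumption is not needed. Under the same hypotheses we find the volume radius of random polytopes, including $\pm1$ and $0$-$1$ polytopes, with the exact constant.

## 1 Introduction

Let $N\ge n$, and let $\Gamma$ be an $N\times n$ matrix with independent entries of mean zero and variance one. This paper concerns the volume of the random set $\Gamma^*L\subset\mathbb R^n$, where $L$ is a convex body in $\mathbb R^N$. The basic example is the cross-polytope $L=B_1^N$, whose image $K_N$ is the absolute convex hull of the rows of $\Gamma$.

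Litvak, Pajor, Rudelson and Tomczak-Jaegermann [LPRT] found the order of the volume of $K_N$. For symmetric subgaussian entries and $(1+\delta)n\le N\le 2^n$ they showed that, with high probability,
$$c\sqrt{\frac{\ln(2N/n)}{n}}\le |K_N|^{1/n}\le C\sqrt{\frac{\ln(2N/n)}{n}},$$
where the constants depend on $\delta$ and on the subgaussian bound. This extended work of Gluskin [G] on Gaussian matrices and of Giannopoulos and Hartzoulaki [GH] on $\pm1$ matrices. The lower bound comes from a regular body inscribed in $K_N$, and the upper bound from a deterministic inequality [BF], [CP], [G]. The method was later carried over to log-concave rows [DGT] and to heavy tails [GLT], [GKKMR]. These results determine $|K_N|^{1/n}$ up to a constant factor, so they leave a factor $C^n$ in the volume. For exponentially many points there are sharp threshold theorems, beginning with [DFM], in which the law of the entries appears through its Cramér transform; see [F], [BP] for recent work in that regime.

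For a standard Gaussian $N\times n$ matrix $G$, rotation invariance gives an exact answer for the mean. By Tsirelson's formula [Ts],
$$v_n(L):=\mathbb E|G^*L|=\frac{n!\,|B_2^n|}{(2\pi)^{n/2}}\,V_n(L),\tag{1}$$
where $V_n$ is the $n$-th intrinsic volume. Small ball estimates for $|G^*L|$ were obtained by Paouris and Pivovarov [PP]. With Valettas [PPV] they proved almost isometric concentration of the volume radius of random orthogonal projections of a symmetric body, up to a dimension depending on the body.

We show that (1) gives the typical volume radius without any invariance, and for every $L$. According to Theorem 3.1, if the entries are symmetric and subgaussian, then
$$e^{-C\sqrt{n\ln N}}\,v_n(L)\le|\Gamma^*L|\le e^{C\sqrt{n\ln N}}\,v_n(L)\tag{2}$$
with probability at least $1-C(\ln N/n)^{1/5}$. The constant depends only on the subgaussian bound. Without symmetry the same holds with $n^{2/3}(\ln N)^{1/3}$ in the exponents. Nothing is assumed about the position, symmetry or smoothness of $L$. For copies of a fixed centered variable of variance one, Theorem 3.2 gives the asymptotically exact lower bound on the volume radius when $\ln N=o(n)$, and both bounds when $N=O(n)$.

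When $N=n$, inequality (2) is a statement about $|\det\Gamma|$. For $\pm1$ entries that case is a theorem of Tao and Vu [TV], with an error of the same order, and much finer results on determinants are now available [NV]. Oymak and Tropp [OT] proved universality theorems for other parameters of random images of sets, namely the embedding dimension and restricted singular values. As far as we know, the volume has not been treated for general $L$, and the asymptotic value of the volume radius was open already for $\pm1$ polytopes with $N=2n$. By Theorem 4.1 it is approximately $1.35$.

The proof replaces the columns of $G$ by those of $\Gamma$ one at a time, following Lindeberg. The volume is a seminorm in each column. This alone does not help, since the mean of a seminorm is sensitive to the distribution: the $\ell_1$-norm already distinguishes signs from Gaussian variables. Our main observation concerns seminorms obtained by averaging the volume over about $m$ Gaussian columns. For them, adding Gaussian noise of size $\eta$ to the argument smooths the dependence on each single coordinate at the much larger scale $\eta\sqrt m$. This follows from Cauchy's projection formula (Lemma 3.6). In the last few replacements little averaging remains. There we adapt the argument of Komlós [Ko] for determinants, together with the separate treatment of almost sparse vectors in [LPRT].

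Section 2 fixes notation and collects facts about seminorms. Section 3 contains the two main theorems and their proofs. In Section 4 we compute the volume radius of random polytopes, extend Theorem 3.1 to the other intrinsic volumes, and show that the condition $\ln N=o(n)$ is needed.

## 2 Notation and some facts on seminorms

Throughout, $N\ge n\ge2$ and $\ell=\ln N$. We write $|\cdot|$ for the Euclidean norm and for volume, $(e_i)$ for the canonical basis, and $\kappa_n=|B_2^n|$. The volume radius of $K\subset\mathbb R^n$ is $\operatorname{vrad}K=(|K|/\kappa_n)^{1/n}$. For the classical convex geometry used below we refer to [S], and for the standard concentration inequalities to [BLM].

The letters $\gamma,\gamma_k$ denote independent standard Gaussian variables, $g,g_k$ independent standard Gaussian vectors, and $\varepsilon$ a vector of independent uniform signs. They are independent of all other variables.

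We use two classes of random variables $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. For $\mu\ge2$, the class $\mathrm S(\mu)$ is defined by
$$\mathbb E\exp(\xi^2/\mu^2)\le2 .$$
It contains Gaussian variables and signs. For $M\ge1$, the class $\mathrm U(M)$ is defined by
$$\mathbb E\,\xi^2\mathbf 1_{\{|\xi|>M\}}\le 1/10 .$$
Every centered variable of variance one lies in some $\mathrm U(M)$, and $\mathrm S(\mu)\subset \mathrm U(M)$ for some $M=M(\mu)$. Positive constants $c,C,C_1,\dots$ depend at most on the parameter $\mu$ or $M$ in the statement at hand.

For a compact convex set $L\subset\mathbb R^N$ and vectors $y_1,\dots,y_k\in\mathbb R^N$, put
$$F_L(y_1,\dots,y_k)=\big|\{(\langle y_1,z\rangle,\dots,\langle y_k,z\rangle):z\in L\}\big|,$$
where the volume is $k$-dimensional. If $X_1,\dots,X_n$ are the columns of $\Gamma$, then $|\Gamma^*L|=F_L(X_1,\dots,X_n)$. The convexity in the next statement goes back to [RS].

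**Fact 2.1** *Applying a $k\times k$ matrix $U$ to the list of arguments multiplies $F_L$ by $|\det U|$. The function $F_L$ is a seminorm in each argument, and vanishes if the arguments are linearly dependent. Moreover, if $L_b=\{z\in L:\langle y_j,z\rangle=b_j\text{ for }j\le l\}$, then*
$$F_L(y_1,\dots,y_k)=\int_{\mathbb R^l}F_{L_b}(y_{l+1},\dots,y_k)\,db.\tag{3}$$

**Proof:** The first assertion and the vanishing are immediate, and (3) is Fubini's theorem. For $l=k-1$ the integrand is $\max_{z,z'\in L_b}\langle y_k,z-z'\rangle$, or zero if $L_b$ is empty. This is a seminorm in $y_k$. $\square$

**Fact 2.2** *Let $\psi$ be a seminorm on $\mathbb R^N$ with $\psi\le b|\cdot|$, and let $X$ have independent coordinates in $\mathrm S(\mu)$. Then*
$$\mathbb E\psi(X)\le C\,\mathbb E\psi(g),\qquad \mathbb E\psi(g)\le C\sqrt\ell\;\mathbb E\psi(\varepsilon),\qquad \operatorname{Var}\psi(X)\le C\ell b^2 .$$

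**Proof:** The first two inequalities are standard consequences of symmetrization and the contraction principle [LT, Section 4.2]. For the third, let $t$ be a subgradient of $\psi$ at $X=(\xi_i)$, so that $|t|\le b$. Replacing $\xi_i$ by an independent copy $\xi_i'$ decreases $\psi(X)$ by at most $|t_i||\xi_i-\xi_i'|$. The Efron–Stein inequality therefore bounds the variance by $b^2\,\mathbb E\max_i(\xi_i-\xi_i')^2\le C\ell b^2$. $\square$

The next fact rests on two known results. Talagrand's inequality says that if $W$ has independent coordinates bounded by $2M$, and $\psi$ is convex and $b$-Lipschitz, then
$$\mathbb P\big(|\psi(W)-\mathbb E\psi(W)|\ge t\big)\le C\exp(-ct^2/b^2).$$
Kleitman's theorem [Kl] says that if $u_1,\dots,u_k$ are vectors of norm at least $r$ in a normed space, then an open ball of radius $r$ contains at most $\binom{k}{\lfloor k/2\rfloor}$ of the sums $\sum\pm u_i$, counted with multiplicity. It applies to seminorms by passing to a quotient.

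**Fact 2.3** *Let $X\in\mathbb R^d$ have independent coordinates in $\mathrm U(M)$, let $\psi$ be a seminorm on $\mathbb R^d$, and let $a>0$.*

*(i) If $\psi\le b|\cdot|$ and $\mathbb E\psi(\varepsilon)\ge a$, then $\mathbb P(\psi(X)\le ca)\le C\exp(-ca^2/b^2)$. In particular, $\mathbb P(|PX|\le c\sqrt k)\le Ce^{-ck}$ for every orthogonal projection $P$ of rank $k$.*

*(ii) If $\psi(e_i)\ge a$ for at least $s\ge1$ indices $i$, then $\mathbb P(\psi(X)<a/4)\le Cs^{-1/4}$.*

**Proof:** Obtain $X'$ from $X=(\xi_i)$ by keeping the coordinates with $|\xi_i|>M$ and resampling each of the others independently from its law conditioned on $|\xi_i|\le M$. Given the positions and values of the kept coordinates, $X$ and $X'$ are independent and identically distributed. Hence, for $W=X-X'$,
$$\mathbb P(\psi(X)<t)^2\le\mathbb P(\psi(W)<2t).\tag{4}$$
The coordinates of $W$ are independent, symmetric and bounded by $2M$. Since $\mathbb P(|\xi_i|\le M)\ge 9/10$ and $|\mathbb E\xi_i\mathbf 1_{\{|\xi_i|\le M\}}|\le1/10$, we have $\mathbb EW_i^2\ge2(9/10-1/90)\ge1$. Consequently $\mathbb P(|W_i|\ge1/2)\ge c$.

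Jensen's inequality and the contraction principle now give $\mathbb E\psi(W)\ge c\,\mathbb E\psi(\varepsilon)$. So (i) follows from (4) and Talagrand's inequality. For projections we use $\mathbb E|P\varepsilon|\ge c\sqrt k$, which is the Khinchine–Kahane inequality.

For (ii), let $I$ be the set of indices with $\psi(e_i)\ge a$ and $|W_i|\ge1/2$. It has at least $cs$ elements with probability at least $1-e^{-cs}$. Condition on all the $|W_i|$ and on the signs outside $I$. Kleitman's theorem then yields $\mathbb P(\psi(W)<a/2)\le C/\sqrt s$, and we conclude by (4). $\square$

## 3 Volumes of images under matrices with independent entries

For a family of variables in $\mathrm S(\mu)$, we set $q=2$ if all their third moments vanish and $q=1$ otherwise. We put $\alpha=q/(q+2)$, so that $\alpha=1/2$ or $\alpha=1/3$, respectively. Recall that $v_n(L)$ is given by (1). It is positive exactly when $\dim L\ge n$.

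**Theorem 3.1** *Let $N\ge n\ge2$, let $\Gamma$ be an $N\times n$ matrix with independent entries in $\mathrm S(\mu)$, and put $\Delta=n^{1-\alpha}(\ln N)^{\alpha}$. For every compact convex set $L\subset\mathbb R^N$,*
$$\mathbb P\Big(e^{-C\Delta}v_n(L)\le|\Gamma^*L|\le e^{C\Delta}v_n(L)\Big)\ge1-C\Big(\frac{\ln N}{n}\Big)^{1/5},$$
*where $C$ depends only on $\mu$.*

**Theorem 3.2** *Let $\xi$ be a fixed random variable with mean zero and variance one. Let $N=N(n)\ge n$, let the entries of the $N\times n$ matrix $\Gamma$ be independent copies of $\xi$, and let $L_n\subset\mathbb R^N$ be compact convex sets of dimension at least $n$. Put $r_n=(|\Gamma^*L_n|/v_n(L_n))^{1/n}$.*

*(i) If $\ln N=o(n)$, then $\mathbb P(r_n\ge1-\delta)\to1$ for every $\delta>0$.*

*(ii) If $N=O(n)$, then $r_n\to1$ in probability.*

**Remark 1.** When $\ln N=o(n)$, Theorem 3.1 determines $\operatorname{vrad}(\Gamma^*L)$ up to a factor $1+O((\ln N/n)^\alpha)$, uniformly in $L$. Proposition 4.3 shows that the volume radius of a $\pm1$ polytope is no longer asymptotic to the Gaussian value when $N$ is exponential in $n$.

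**Remark 2.** We do not claim that $\Delta$ or the probability estimate is optimal. In particular, our bound on the exceptional probability is not exponentially small, unlike the bounds in [LPRT].

Both theorems reduce to properties of one family of seminorms. For $1\le m\le N$, consider the functions
$$x\longmapsto\mathbb E\,F_L(y_1,\dots,y_l,x,g_2,\dots,g_m),\qquad x\in\mathbb R^N,\tag{5}$$
where $L$ is compact and convex, $l\ge0$, and the $y_j$ are fixed vectors. Let $\mathcal N_m$ consist of the nonzero functions of this form, each rescaled to a seminorm $\varphi$ with $\mathbb E\varphi(g)=1$.

To see how they arise, let $X_1,\dots,X_n$ be the columns of $\Gamma$ and put
$$f_m=\mathbb E_g\,F_L(X_1,\dots,X_{n-m},g_1,\dots,g_m),\qquad 0\le m\le n .$$
If $f_m>0$, then
$$\varphi_m(x)=f_m^{-1}\,\mathbb E_g\,F_L(X_1,\dots,X_{n-m},x,g_2,\dots,g_m)$$
belongs to $\mathcal N_m$. It is determined by $X_1,\dots,X_{n-m}$ and vanishes at these vectors. Set $Y_m=\varphi_m(X_{n-m+1})$. If $f_m=0$, then $f_{m-1}=0$, because a seminorm with Gaussian mean zero vanishes identically; in this case set $Y_m=1$. In both cases $f_{m-1}=f_mY_m$, and so
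$$|\Gamma^*L|=v_n(L)\prod_{m=1}^nY_m.\tag{6}$$

We need two propositions. The first says that $Y_m$ is close to one when $m$ is much larger than $\ell$.

**Proposition 3.3** *Let $\varphi\in\mathcal N_m$, and let $X\in\mathbb R^N$ have independent coordinates in $\mathrm S(\mu)$. Then*
$$\mathbb E|\varphi(X)-1|\le C(\ell/m)^\alpha.\tag{7}$$
*Moreover, with an absolute constant $c>0$,*
$$\mathbb E\varphi(\varepsilon)\ge c\min\{1,m/\ell\}.\tag{8}$$

The second says that the product (6) is unlikely to be spoiled by a few very small factors.

**Proposition 3.4** *Let $\Gamma$ have independent entries in $\mathrm U(M)$. Suppose that the numbers $\omega_1,\dots,\omega_n$ satisfy $\mathbb E(1-\varphi(X_{n-m+1}))_+\le\omega_m$ for all $m\le n$ and all $\varphi\in\mathcal N_m$. Then for every compact convex $L\subset\mathbb R^N$, with probability at least $1-C(\ell/n)^{1/5}$,*
$$|\Gamma^*L|\ge v_n(L)\exp\Big(-C\sqrt{n\ell}-C\sum_{m=1}^n\omega_m\Big).$$

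We begin with a bound on Lipschitz constants, which is used in both proofs.

**Lemma 3.5** *Every $\varphi\in\mathcal N_m$ satisfies $\varphi(x)\le\sqrt{2/m}\,|x|$.*

**Proof:** Let $F$ denote the function $F_L(y_1,\dots,y_l,\cdot)$ of $m$ vectors, rescaled so that $\mathbb EF(g_1,\dots,g_m)=1$. Fix a unit vector $x$ and write $g_k=\gamma_kx+g_k'$ with $g_k'\perp x$. Let $\chi=(\sum_{k\le m}\gamma_k^2)^{1/2}$.

Given the $\gamma_k$, apply to the list $(g_1,\dots,g_m)$ an orthogonal matrix which sends $(\gamma_1,\dots,\gamma_m)$ to $(\chi,0,\dots,0)$. This changes neither the value of $F$ nor the joint law of the $g_k'$. By Jensen's inequality in $g_1'$,
$$1=\mathbb EF(\chi x+g_1',g_2',\dots,g_m')\ge\mathbb E\chi\cdot\mathbb EF(x,g_2',\dots,g_m')=\mathbb E\chi\cdot\varphi(x).$$
The last equality holds because adding multiples of $x$ to the other arguments does not change $F$. Finally, $\mathbb E\chi\ge m^{-1/2}\,\mathbb E\sum|\gamma_k|\ge\sqrt{m/2}$. $\square$

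For $l=0$, the function (5) is a multiple of the width function of a mean section body of $L$, in the sense of Goodey and Weil [GW]. The next lemma describes its dependence on a single coordinate. For a seminorm $\varphi$ and $\eta,R>0$, put
$$\varphi^\eta(x)=\mathbb E\varphi(x+\eta g),\qquad J_R(s)=\mathbb E|s-R\gamma| .$$

**Lemma 3.6** *Let $9\le m<N$, let $L\subset\mathbb R^N$ be a convex body of class $C^2_+$, and let $\varphi(x)=\mathbb EF_L(x,g_2,\dots,g_m)$. Fix $i\le N$ and $x\perp e_i$. There are nonnegative measurable functions $\nu_\eta$, $\eta>0$, on $\mathbb R\times(0,\infty)$ such that*
$$\varphi^\eta(x+te_i)=\iint J_R(s-t)\,\nu_\eta(s,R)\,ds\,dR\qquad(t\in\mathbb R)\tag{9}$$
*and*
$$\nu_{2\eta}(s,R)\le4\exp(-m\eta^2/R^2)\,\nu_\eta(s,R).\tag{10}$$

**Proof:** Let $h$ be the support function of $L$, and let $H(w)$ be its Hessian at $w\ne0$. For vectors $y_2,\dots,y_m$, let $Q$ be the matrix with columns $e_i,y_2,\dots,y_m$, and put
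$$D(w;y_2,\dots,y_m)=\tfrac12\det\big(Q^*H(w)Q\big)+\tfrac12\det\big(Q^*H(-w)Q\big).$$
These are Gram determinants for positive semidefinite forms. Thus $D$ is a nonnegative quadratic form in $y_2$, and it is unchanged when an orthogonal matrix is applied to the list $(y_2,\dots,y_m)$.

We claim that for linearly independent $y_1,\dots,y_m\perp e_i$ and real $t_1,\dots,t_m$,
$$
\begin{aligned}
&F_L(y_1+t_1e_i,\dots,y_m+t_me_i)\\
&\quad=\int_{\mathbb R^{m-1}}\int_{\mathbb R}\Big|s-t_1-\sum_{k=2}^ma_kt_k\Big|\;D\Big(se_i+y_1+\sum_{k=2}^ma_ky_k;\,y_2,\dots,y_m\Big)\,ds\,da .
\end{aligned}\tag{11}
$$
Let $K\subset\mathbb R^{m+1}$ be the image of $L$ under $z\mapsto(\langle e_i,z\rangle,\langle y_1,z\rangle,\dots,\langle y_m,z\rangle)$, with coordinates numbered $0,\dots,m$. It is of class $C^2_+$, and its support function is $h_K(s,a_1,\dots,a_m)=h(se_i+\sum a_ky_k)$. The left side of (11) is the volume of the image of $K$ under $(z_0,\dots,z_m)\mapsto(z_k+t_kz_0)_{1\le k\le m}$. The kernel of this map is spanned by $u=(1,-t_1,\dots,-t_m)$, and its Jacobian on $u^\perp$ is $|u|$. By Cauchy's projection formula, the volume equals
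$$\frac12\int_{\partial K}|\langle u,\mathbf n\rangle|,$$
where $\mathbf n$ is the outer unit normal.

The part of $\partial K$ where $\mathbf n_1>0$ is parametrized by $(s,a)\mapsto\nabla h_K(s,1,a)$, and there $\mathbf n/\mathbf n_1=(s,1,a)$. Deleting coordinate $1$ from this parametrization gives a map with Jacobian $\det(Q^*H(w)Q)$, where $w=se_i+y_1+\sum_{k\ge2}a_ky_k$. The area element is this Jacobian divided by $\mathbf n_1$. So this part of $\partial K$ contributes the term of (11) containing $H(w)$. The part where $\mathbf n_1<0$ contributes the term containing $H(-w)$, and the rest has area zero. This proves (11).

Now write $g_k=g_k'+\gamma_ke_i$ with $g_k'\perp e_i$. Apply (11) with
$$y_1=x+\eta g_1',\quad t_1=t+\eta\gamma_1,\qquad y_k=g_k',\quad t_k=\gamma_k\quad(k\ge2).$$
The $y_k$ are almost surely linearly independent, since $m<N$. Take expectations, and put $r=|a|$ and $R=\sqrt{\eta^2+r^2}$. The two factors in the integrand are independent, and the mean of the first is $J_R(s-t)$. By orthogonal invariance, the mean of the second is
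$$\mathbb E\,D(se_i+x+\eta g_1'+rg_2';\,g_2',\dots,g_m').\tag{12}$$

The vectors $z=(\eta g_1'+rg_2')/R$ and $z'=(\eta g_2'-rg_1')/R$ are independent standard Gaussian vectors in $e_i^\perp$. The first argument of $D$ in (12) is $w=se_i+x+Rz$, and $g_2'=(rz+\eta z')/R$. Since $D$ is quadratic in $g_2'$, averaging over the sign of $z'$ removes the mixed term. With $\beta=\eta^2/R^2$, expression (12) therefore equals $(1-\beta)A(s,R)+\beta B(s,R)$, where
$$A(s,R)=\mathbb ED(w;z,g_3',\dots,g_m'),\qquad B(s,R)=\mathbb ED(w;z',g_3',\dots,g_m').$$
The functions $A$ and $B$ are nonnegative and *do not depend on $\eta$*.

Pass to polar coordinates in $a$ and use $r\,dr=R\,dR$. We obtain (9) with
$$\nu_\eta(s,R)=|S^{m-2}|\,R^{m-2}(1-\beta)^{(m-3)/2}\big((1-\beta)A(s,R)+\beta B(s,R)\big)$$
for $\beta<1$, and $\nu_\eta=0$ otherwise. Here $|S^{m-2}|$ is the area of the sphere.

Doubling $\eta$ replaces $\beta$ by $4\beta$. If $4\beta\ge1$, then (10) is trivial. Otherwise the last factor grows at most fourfold, while $1-4\beta\le(1-\beta)e^{-3\beta}$. Since $3(m-3)/2\ge m$, inequality (10) follows. $\square$

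By (10), scales $R$ much smaller than $\eta\sqrt m$ carry little weight in $\varphi^{2\eta}$. To exploit this we need a one-dimensional estimate. For a centered variable $\xi$, put
$$T_\xi(s,R)=\mathbb EJ_R(s-\xi)-J_R(s)\ge0 .$$

**Lemma 3.7** *Let $\xi,\zeta\in\mathrm S(\mu)$, with vanishing third moments if $q=2$. If $\Lambda\ge C_1\ell$, then for all $s\in\mathbb R$ and $R>0$,*
$$e^{-\Lambda/R^2}\,|T_\xi(s,R)-T_\gamma(s,R)|\le C(\ell/\Lambda)^{q/2}\,T_\zeta(s,R)+CN^{-5}J_R(s).$$

**Proof:** Put $\sigma^2=20\mu^2\ell$, so that $\sigma\ge1$. We choose $C_1$ so that $\Lambda/\sigma^2$ is sufficiently large.

*Case 1: $|s|\le\sigma R$.* We have $J_R''(s)=\sqrt{2/\pi}\,R^{-1}e^{-s^2/(2R^2)}$. Taylor's formula gives
$$T_\xi(s,R)=\mathbb E\,\xi^2\int_0^1(1-\theta)J_R''(s-\theta\xi)\,d\theta
=\frac{J_R''(s)}2\;\mathbb E\exp\Big(\frac{s\xi_*}{R^2}-\frac{\xi_*^2}{2R^2}\Big).$$
Here $\xi_*$ is the product of two independent variables. The first has density $2(1-\theta)$ on $[0,1]$, and the second has the law of $\xi$ weighted by $\xi^2$. Thus $\mathbb E\xi_*=\mathbb E\xi^3/3$, and $\xi_*$ is subgaussian, because
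$$\mathbb Ee^{\xi_*^2/(2\mu^2)}\le\mathbb E\,\xi^2e^{\xi^2/(2\mu^2)}\le4\mu^2 .$$

Let $\tau=\sigma/R$. Both $|s|/R^2$ and $1/R$ are at most $\tau$. Using Jensen's inequality for the lower bound, and the subgaussian estimate of the Laplace transform for the upper bound, we get
$$e^{-a}\le\frac{2T_\xi(s,R)}{J_R''(s)}\le e^{a},\qquad a=C(\tau^q+\tau^2).$$
The same holds for $\gamma$ and $\zeta$, and so $|T_\xi-T_\gamma|\le2ae^{2a}T_\zeta$. Put $\lambda=\Lambda/\sigma^2$, so that $\Lambda/R^2=\lambda\tau^2$. Since $a\le C(1+2\tau^2)$ and $\lambda$ is large,
$$2ae^{2a}e^{-\lambda\tau^2}\le C(\tau^q+\tau^2)e^{-\lambda\tau^2/2}\le C\lambda^{-q/2}.$$
This gives the first term in the assertion.

*Case 2: $|s|>\sigma R$.* Suppose first that $R\ge1$. Then $\mathbb P(|\xi+R\gamma|>t)\le2\exp(-t^2/(4\mu^2R^2))$. As $J_R(s)\ge|s|$ and $\xi+R\gamma$ is centered,
$$T_\xi(s,R)\le2\,\mathbb E\big(|\xi+R\gamma|-|s|\big)_+\le CRe^{-\sigma^2/(4\mu^2)}=CRN^{-5}.$$
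If $R<1$, then $T_\xi\le\mathbb E|\xi|\le1$, and
$$e^{-\Lambda/R^2}\le e^{-1/(2R^2)}e^{-\sigma^2/2}\le RN^{-5}.$$
The same bounds apply to $\gamma$. It remains to note that $J_R(s)\ge R\sqrt{2/\pi}$. $\square$

We now sum these errors over the coordinates. Convexity and homogeneity keep the main term from acquiring a factor $N$.

**Lemma 3.8** *Let $9\le m\le N$, let $\varphi\in\mathcal N_m$, and let $X=(\xi_i)$ have independent coordinates in $\mathrm S(\mu)$. If $C_2\ell/m\le\eta^2\le N^2$, then*
$$\Big|\mathbb E\varphi(X+2\eta g)-\sqrt{1+4\eta^2}\Big|\le C\Big(\frac{\ell}{m\eta^2}\Big)^{q/2}.$$

**Proof:** We prove the homogeneous form of the assertion,
$$\big|\mathbb E\varphi^{2\eta}(X)-\mathbb E\varphi^{2\eta}(g)\big|\le C\Big(\frac{\ell}{m\eta^2}\Big)^{q/2}\,\mathbb E\varphi(g),\tag{13}$$
for all functions $\varphi$ of the form (5). By (3) it suffices to treat $l=0$. We may assume $m<N$: otherwise regard $L$ as a subset of $\mathbb R^{N+1}$ and append a Gaussian coordinate to $X$, which at most doubles $\ell$. Both sides of (13) are continuous in $L$ in the Hausdorff metric, by dominated convergence. So we may also assume that $L$ is a convex body of class $C^2_+$.

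For $0\le\theta\le1$, let $Z=(\zeta_i)$ have independent coordinates, where $\zeta_i$ has the law of $\xi_i$ with probability $\theta$ and is standard Gaussian otherwise. Then $\zeta_i\in\mathrm S(\mu)$, and $\mathbb E\zeta_i^3=0$ if $q=2$. Put $Z^{(i)}=Z-\zeta_ie_i$, and let $\nu^i_\eta$ be the functions given by Lemma 3.6 for $x=Z^{(i)}$. The function $u(\theta)=\mathbb E\varphi^{2\eta}(Z)$ is a polynomial, and by (9)
$$u'(\theta)=\sum_{i=1}^N\mathbb E\iint(T_{\xi_i}-T_\gamma)\,\nu^i_{2\eta}.$$
Apply (10), then Lemma 3.7 with $\Lambda=m\eta^2$ and $\zeta=\zeta_i$, and then (9) again. This gives
$$|u'(\theta)|\le C\Big(\frac{\ell}{m\eta^2}\Big)^{q/2}\sum_{i=1}^N\mathbb E\big[\varphi^\eta(Z)-\varphi^\eta(Z^{(i)})\big]+CN^{-5}\sum_{i=1}^N\mathbb E\varphi^\eta(Z^{(i)}).$$

Since $\varphi^\eta$ is convex and $\varphi$ is a seminorm,
$$\sum_{i=1}^N\big[\varphi^\eta(Z)-\varphi^\eta(Z^{(i)})\big]\le\langle\nabla\varphi^\eta(Z),Z\rangle\le\varphi^\eta(2Z)-\varphi^\eta(Z)\le\varphi(Z).$$
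By Fact 2.2, $\mathbb E\varphi(Z)\le C\,\mathbb E\varphi(g)$. By Jensen's inequality we also have
$$\mathbb E\varphi^\eta(Z^{(i)})\le\mathbb E\varphi^\eta(Z)\le(C+\eta)\,\mathbb E\varphi(g).$$
Hence the second term in the bound for $|u'|$ is at most $CN^{-3}\,\mathbb E\varphi(g)$. Since $\ell N^{-3}\le\ell/(m\eta^2)\le1$, it is bounded by the right side of (13) as well. Integrating over $\theta$ proves (13). $\square$

**Proof of Proposition 3.3:** If $m\le C_3\ell$, then (7) follows from $\mathbb E\varphi(X)\le C$. Let $m>C_3\ell$ with $C_3$ large, and put $\eta^2=(\ell/m)^\alpha$. Lemma 3.8 applies to $\eta$ and to $2\eta$, and $(\ell/(m\eta^2))^{q/2}=\eta^2$. Thus the function $f(t)=\mathbb E\varphi(X+2tg)$ satisfies
$$|f(\eta)-1|+|f(2\eta)-1|\le C\eta^2 .$$
This function is even and convex, so $2f(\eta)-f(2\eta)\le f(0)\le f(\eta)$. Therefore $|\mathbb E\varphi(X)-1|\le C(\ell/m)^\alpha$. By Fact 2.2 and Lemma 3.5, $\operatorname{Var}\varphi(X)\le C\ell/m$. Since $\alpha\le1/2$, inequality (7) follows.

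Fact 2.2 gives $\mathbb E\varphi(\varepsilon)\ge c/\sqrt\ell$. This implies (8) if $m<9$ or if $N$ is bounded by an absolute constant. Otherwise apply Lemma 3.8 with $X=\varepsilon$, $q=2$ and $\eta=C_4\max\{1,\ell/m\}\le N$. For $C_4$ large, the triangle inequality yields
$$\mathbb E\varphi(\varepsilon)\ge\sqrt{1+4\eta^2}-2\eta-\frac{C\ell}{m\eta^2}\ge\frac1{5\eta}-\frac{C}{C_4\eta}\ge\frac1{10\eta}.\qquad\square$$

Proposition 3.4 requires two further small ball estimates. The first is used for intermediate values of $m$.

**Lemma 3.9** *Let $\varphi\in\mathcal N_m$, and let $X$ have independent coordinates in $\mathrm U(M)$. Then*
$$\mathbb P\big(\varphi(X)\le c/\sqrt{m\ell}\,\big)\le Ce^{-cm}.$$

**Proof:** We may assume $m\ge500$. Put $k=\lfloor m/500\rfloor$ and $\tau=1/\sqrt{m\ell}$. Let $T$ be the symmetric compact convex set with support function $\varphi$. Choose a maximal, possibly empty, family of mutually orthogonal vectors of length $\tau$ in $T$.

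If the family has at least $k$ members, let $P$ be the orthogonal projection onto the span of $k$ of them. Then $\varphi(X)\ge\tau|PX|/\sqrt k$, and Fact 2.3(i) gives the result.

Otherwise, let $E$ be the span of the family, and put $\psi(x)=\inf_{y\in E}\varphi(x+y)$. This seminorm is the support function of $T\cap E^\perp$. By maximality, $\psi\le\tau|\cdot|$.

We claim that $\mathbb E\psi(g)\ge1/4$. For fixed $y$ we have $\mathbb E\varphi(g+y)\ge1$, by symmetry and convexity. Gaussian concentration and Lemma 3.5 give
$$\mathbb P\big(\varphi(g+y)\le3/4\big)\le e^{-m/64}.$$
The set $\{y\in E:\varphi(y)\le3\}$ has a $(1/4)$-net with respect to $\varphi$ of cardinality at most $25^k$. If $\varphi(g)\le5/2$ and $\psi(g)<1/2$, then $\varphi(g+y)\le3/4$ for some point $y$ of this net. Using Markov's inequality for $\varphi(g)$, we obtain
$$\mathbb P\big(\psi(g)\ge1/2\big)\ge3/5-25^ke^{-m/64}\ge1/2,$$
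which proves the claim.

By Fact 2.2, $\mathbb E\psi(\varepsilon)\ge c/\sqrt\ell$. Since $\varphi\ge\psi$, the result follows from Fact 2.3(i) with $a=c/\sqrt\ell$ and $b=\tau$. $\square$

For the smallest values of $m$ we use the fact that $\varphi_m$ vanishes on the preceding columns.

**Lemma 3.10** *Let $\Gamma$ have independent entries in $\mathrm U(M)$, let $n\ge C\ell$, and put $n'=\lceil n/2\rceil$. There is an event $\Omega$, determined by $X_1,\dots,X_{n'}$ and of probability at least $1-C/n$, on which the following holds. Every seminorm $\varphi$ which vanishes at $X_1,\dots,X_{n'}$ and has $\mathbb E\varphi(g)=1$ satisfies $\varphi(e_i)\ge N^{-4}$ for at least $cn/\ell$ indices $i$.*

**Proof:** Let $z_1,\dots,z_N\in\mathbb R^{n'}$ be the rows of the matrix with columns $X_1,\dots,X_{n'}$. Put $s=\lfloor c_1n/\ell\rfloor$ with $c_1$ small; we may assume $1\le s\le n'/2$. Let $\Omega$ be the event that $\sum_i|z_i|^2\le N^4$ and that every $z_i$ lies at distance at least $1$ from the span of any $s$ other rows.

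Condition on those $s$ rows, and apply Fact 2.3(i) to the projection onto the orthogonal complement of their span. Together with Markov's inequality and a union bound, this gives
$$\mathbb P(\Omega^c)\le N^{-2}+CN^{s+1}e^{-cn}\le C/n .$$

Suppose that $\Omega$ holds, and renumber the coordinates so that $\varphi(e_1)\ge\dots\ge\varphi(e_N)$. There is $a\in\mathbb R^{n'}$ with $|a|\le1$, $\langle a,z_1\rangle=1$ and $\langle a,z_i\rangle=0$ for $2\le i\le s+1$. The vector $w=\sum_{k\le n'}a_kX_k$ has coordinates $\langle a,z_i\rangle$. Thus $\varphi(w)=0$, $\|w\|_1\le N^3$, and $w-e_1$ is supported on the indices $i>s+1$. Therefore
$$1=\mathbb E\varphi(g)\le N\varphi(e_1)=N\varphi(w-e_1)\le N^4\varphi(e_{s+1}).\qquad\square$$

**Proof of Proposition 3.4:** We may assume that $r=n/\ell$ is large, since otherwise there is nothing to prove. Put
$$m_0=\lceil C_5\ln r\rceil,\qquad m_1=\sqrt{n\ell}/\ln n,$$
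with $C_5$ large. As $\ell\ge\ln n$, we have $m_0\le\sqrt{n/\ln n}\le m_1\le n/3$. We bound the factors in (6) in three ranges, each time conditioning on the preceding columns. When $f_m=0$ we have $Y_m=1$, and the bounds hold trivially.

*Case I: $m\le m_0$.* Here $\varphi_m$ vanishes at $X_1,\dots,X_{n'}$. By Lemma 3.10 and Fact 2.3(ii), all these $Y_m$ are at least $N^{-4}/4$, outside an event of probability at most
$$C/n+Cm_0r^{-1/4}\le Cr^{-1/5}.$$
Their contribution to $\sum\ln(1/Y_m)$ is then at most $Cm_0\ell\le C\ell\sqrt r=C\sqrt{n\ell}$.

*Case II: $m_0<m\le m_1$.* By Lemma 3.9, all these $Y_m$ are at least $c/n$, outside an event of probability at most $\sum_{m>m_0}Ce^{-cm}\le C/r$. Their contribution is then at most $Cm_1\ln n=C\sqrt{n\ell}$.

*Case III: $m>m_1$.* Put $\beta_m=\min\{1,m/\ell\}$. In this range $\beta_m\ge1/\ln n$. By (8), Lemma 3.5 and Fact 2.3(i), all these $Y_m$ are at least $c\beta_m$, outside an event of probability at most
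$$Cn\exp(-cm_1/\ln^2n)\le C/n .$$
The indices $m<\ell$ then contribute at most $\sum_{m<\ell}\ln(\ell/(cm))\le C\ell\le C\sqrt{n\ell}$. For the remaining indices $Y_m\ge c$, and hence $\ln(1/Y_m)\le C(1-Y_m)_+$.

Combining the three cases, with probability at least $1-Cr^{-1/5}$ we have
$$\sum_{m=1}^n\ln\frac1{Y_m}\le C\sqrt{n\ell}+C\sum_{m=1}^n(1-Y_m)_+ .$$
The variable $(1-Y_m)_+$ takes values in $[0,1]$, and its conditional mean given the preceding columns is at most $\omega_m$. By the Azuma–Hoeffding inequality, the last sum exceeds $\sum\omega_m+\sqrt{n\ell}$ with probability at most $e^{-2\ell}\le n^{-2}$. The result now follows from (6). $\square$

**Proof of Theorem 3.1:** We may assume $\ell\le n$, so that $\Delta\ge\sqrt{n\ell}$. By (7), Proposition 3.4 applies with $\omega_m=C(\ell/m)^\alpha$. Since $\sum_{m\le n}\omega_m\le C\Delta$, this gives the lower bound.

Again by (7), the conditional mean of $Y_m$ given the preceding columns is at most $1+\omega_m$. Hence (6) gives $\mathbb E|\Gamma^*L|\le e^{C\Delta}v_n(L)$. By Markov's inequality, the upper bound holds with $C+1$ in place of $C$, outside an event of probability at most $e^{-\Delta}\le C/n$. $\square$

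**Proof of Theorem 3.2:** Fix $0<\delta<1/2$. Choose a finite partition of $\mathbb R$ such that the conditional mean $\xi'$ of $\xi$, given the cell containing $\xi$, satisfies $\mathbb E(\xi-\xi')^2\le\delta^2$. Then $\xi'$ is bounded and centered, with standard deviation in $[1-\delta,1]$. Let $X$ be a column of $\Gamma$, and let $X'$ be obtained by this operation in each coordinate. Below, $C_\delta$ depends on $\delta$ and on the law of $\xi$. For $\varphi\in\mathcal N_m$, inequality (7) gives
$$\mathbb E|\varphi(X')-1|\le\delta+C_\delta(\ell/m)^{1/3}.\tag{14}$$

Let $t$ be a subgradient of $\varphi$ at $X'$. Then $\varphi(X)\ge\varphi(X')+\langle t,X-X'\rangle$, and $|t|\le\sqrt{2/m}$ by Lemma 3.5. Given the cells, the coordinates of $X-X'$ are independent and centered, with variances at most $C_\delta$. So $\mathbb E|\langle t,X-X'\rangle|\le C_\delta/\sqrt m$, and we may take
$$\omega_m=\delta+C_\delta(\ell/m)^{1/3}$$
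in Proposition 3.4. The constants in that proposition depend only on the law of $\xi$. If $\ell=o(n)$, we conclude that $r_n\ge\exp(-C\delta-o(1))$ with probability tending to one. Since $\delta$ is arbitrary, (i) follows.

By Lemma 3.5 we also have $\mathbb E\varphi(X-X')\le\delta\sqrt{2N/m}$. Together with (14) and (6), this yields
$$\mathbb E|\Gamma^*L_n|\le v_n(L_n)\exp\big(C\delta\sqrt{Nn}+C_\delta\,n^{2/3}\ell^{1/3}\big).$$
If $N=O(n)$, then (ii) follows from Markov's inequality and (i), on letting $\delta\to0$. $\square$

## 4 Random polytopes and intrinsic volumes

### 4.1 The volume of a random polytope

Let $x_1,\dots,x_N\in\mathbb R^n$ be the rows of $\Gamma$, and put
$$K_N=\operatorname{conv}\{\pm x_i\}_{i\le N},\qquad K_N^+=\operatorname{conv}\{x_i\}_{i\le N}.$$
Let $p$ and $\Phi$ be the standard normal density and distribution function. For $\lambda>1$ define
$$\rho(\lambda)=\frac{\lambda^\lambda}{(\lambda-1)^{\lambda-1}}\,\max_{t\ge0}\,2p(t)\big(2\Phi(t)-1\big)^{\lambda-1},\qquad
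\rho_+(\lambda)=\frac{\lambda^\lambda}{(\lambda-1)^{\lambda-1}}\,\max_{t\ge0}\,p(t)\Phi(t)^{\lambda-1}.$$

**Theorem 4.1** *Let $n\to\infty$ and $N=N(n)>n$. Assume one of the following.*

*(a) The entries of $\Gamma$ are independent and belong to $\mathrm S(\mu)$ for a fixed $\mu$, and $\ln N=o(n)$.*

*(b) The entries of $\Gamma$ are independent copies of a fixed variable with mean zero and variance one, and $N=O(n)$.*

*Then, in probability,*
$$\frac{\operatorname{vrad}K_N}{\rho(N/n)}\to1\qquad\text{and}\qquad\frac{\operatorname{vrad}K_N^+}{\rho_+(N/n)}\to1 .$$

**Remark.** One has $\rho(\lambda)\to\sqrt{2/\pi}$ as $\lambda\to1$, $\rho(2)\approx1.35$, and $\rho(\lambda)\sim\sqrt{2\ln\lambda}$ as $\lambda\to\infty$. Since $\kappa_n^{1/n}\sim\sqrt{2\pi e/n}$, this supplies the exact constant in the estimates of $|K_N|^{1/n}$ in [LPRT], for entries of variance one and $\ln N=o(n)$.

The theorem also covers $0$-$1$ polytopes. Take $N$ points of $\{0,1\}^n$ whose coordinates are independent and equal to $1$ with a fixed probability $\theta\in(0,1)$, where $n<N\le e^{o(n)}$. After translating and scaling, we see that their convex hull has volume radius $(1+o(1))\sqrt{\theta(1-\theta)}\,\rho_+(N/n)$ in probability.

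**Proof:** By Theorems 3.1 and 3.2, it suffices to evaluate $v_n(L)$ for $L=B_1^N$ and for $L=\operatorname{conv}\{e_i\}_{i\le N}$. The exact formulas are known [BH], [KZ], and we recall the computation. Let $f$ and $\Psi$ be the density and distribution function of $|\gamma|$ in the first case, and of $\gamma$ in the second. Put $d=N-n$.

The intrinsic volume $V_n(L)$ is the sum, over the $n$-dimensional faces, of the volume times the external angle. There are $2^{n+1}\binom N{n+1}$ such faces in the first case and $\binom N{n+1}$ in the second. Each has volume $\sqrt{n+1}/n!$. The normal cone at $\operatorname{conv}\{e_1,\dots,e_{n+1}\}$ consists of the vectors $w$ with $w_1=\dots=w_{n+1}=t$, where $t=\max_i|w_i|$ in the first case and $t=\max_iw_i$ in the second. The external angle is the Gaussian measure of this cone in its linear span, namely
$$\sqrt{\frac{n+1}{2\pi}}\int_{\{f>0\}}e^{-(n+1)t^2/2}\,\Psi(t)^{d-1}\,dt .$$
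Substituting in (1), we obtain in both cases
$$\frac{v_n(L)}{\kappa_n}=(n+1)\binom N{n+1}\int f^{n+1}\Psi^{d-1}=\binom Nn\,\mathbb Ef(\tau)^n,\tag{15}$$
where $\tau$ has distribution function $\Psi^d$.

Let $S=\max_{t\ge0}f(t)^n\Psi(t)^d$, attained at $t_0$. The choice $t=2\sqrt\ell$ shows that $S\ge N^{-Cn}$, and consequently $t_0\le C\sqrt\ell$. If $u=f(t)^n$ with $t\ge0$, then
$$\mathbb P\big(f(\tau)^n\ge u\big)\le\Psi(t)^d\le S/u .$$
As $f\le1$, it follows that $\mathbb Ef(\tau)^n\le S(1+\ln(1/S))\le Cn\ell S$. On the other hand, for $t=t_0+1/n$,
$$\mathbb Ef(\tau)^n\ge f(t)^n\big(\Psi(t)^d-\Psi(-t)^d\big)\ge\frac cn\,e^{-t_0}S .$$
Finally, with $\lambda=N/n$, the coefficient $\binom Nn$ differs from $(\lambda^\lambda/(\lambda-1)^{\lambda-1})^n$ by a factor of at most $N+1$. Since $\ell=o(n)$, taking $n$-th roots in (15) completes the proof. $\square$

### 4.2 The other intrinsic volumes

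Since $L$ is arbitrary in Theorem 3.1, the theorem also controls the parallel bodies of $\Gamma^*L$. From them we can recover the individual intrinsic volumes, and in particular the surface area.

**Theorem 4.2** *Under the assumptions of Theorem 3.1, let $\dim L\ge n$ and fix $1\le k\le n-1$. With probability at least $1-C(\ln N/n)^{1/5}$,*
$$e^{-C\Delta}\le\frac{V_k(\Gamma^*L)}{\mathbb EV_k(G^*L)}\le e^{C\Delta},$$
*where $C$ depends only on $\mu$.*

**Proof:** We may assume that $n/\ell$ is large. For real $t$ put
$$u(t)=\ln|\Gamma^*L+e^tB_2^n|-(n-k)t,\qquad \bar u(t)=\ln\mathbb E|G^*L+e^tB_2^n|-(n-k)t .$$
We first show that, with $D=C\Delta$, each fixed $t$ satisfies
$$\mathbb P\big(|u(t)-\bar u(t)|\le D\big)\ge1-C(\ell/n)^{1/5}.\tag{16}$$
Append to $\Gamma$ the rows of an independent Gaussian $n^4\times n$ matrix $G'$, and apply Theorem 3.1 to the set $L\times e^tn^{-2}B_2^{n^4}$. The logarithm of the number of rows is at most $C\ell$. The image is $\Gamma^*L+e^t\mathcal E$, where $\mathcal E=n^{-2}(G')^*B_2^{n^4}$ is an ellipsoid. By the standard bound for Gaussian singular values [DS], all its semiaxes differ from $1$ by at most $(\sqrt n+y)/n^2$, with probability at least $1-2e^{-y^2/2}$.

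If $aB_2^n\subset\mathcal E\subset bB_2^n$ with $a\le1\le b$, then for every compact convex $K$,
$$a^n|K+e^tB_2^n|\le|K+e^t\mathcal E|\le b^n|K+e^tB_2^n| .$$
For the best such $a$ and $b$, the tail bound gives $c\le a^n\le b^n\le C$ with probability at least $1-2e^{-n/2}$. It also gives $c\le\mathbb Ea^n\le\mathbb Eb^n\le C$. Thus $\mathcal E$ may be replaced by $B_2^n$ both in the random volume and in the Gaussian mean, and (16) follows.

By Steiner's formula, $|K+rB_2^n|=\sum_j\kappa_{n-j}V_j(K)r^{n-j}$. The coefficients are log-concave by the Alexandrov–Fenchel inequality, and they are positive if $|K|>0$. For $K=\Gamma^*L$, Theorem 3.1 gives $|K|>0$ with the required probability. For $K=G^*L$, Kubota's formula and (1) show that the expected coefficients are
$$\binom nj\kappa_n(2\pi)^{-j/2}\,j!\,V_j(L).$$
These are also positive and log-concave, since the sequence $j!V_j(L)$ is log-concave [M].

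In a polynomial with positive log-concave coefficients, each term is the largest one for some $r>0$. Hence $\min u$ and $\min\bar u$ differ by at most $\ln(n+1)$ from $\ln(\kappa_{n-k}V_k(\Gamma^*L))$ and $\ln(\kappa_{n-k}\mathbb EV_k(G^*L))$, respectively.

It remains to compare the two minima. Both functions are convex and tend to infinity as $t\to\pm\infty$. Subtracting a common constant, assume that $\min\bar u=\bar u(t_0)=0$. Choose $t_-<t_0<t_+$ with $\bar u(t_\pm)=3D$, and put $t_1=(t_-+t_+)/2$. Apply (16) at these four points. Then $u(t_0)\le D<u(t_\pm)$, so $u$ attains its minimum on $[t_-,t_+]$. On this interval $u\le4D$, and therefore
$$u(t)\ge2u(t_1)-u(2t_1-t)\ge-6D .$$
Thus $|\min u-\min\bar u|\le6D$, as required. $\square$

### 4.3 Sign matrices with exponentially many rows

Finally, we show that the range $\ln N=o(n)$ is the largest possible.

**Proposition 4.3** *Fix $\delta>0$, let $N=\lceil e^{\delta n}\rceil$, and let $\Gamma$ have independent uniform $\pm1$ entries. Then*
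$$\limsup_{n\to\infty}\;\mathbb E\Big(\frac{|K_N|}{v_n(B_1^N)}\Big)^{1/n}<1 .$$
*In particular, the quantity under the expectation does not tend to $1$ in probability.*

**Proof:** Urysohn's inequality gives
$$\operatorname{vrad}K_N\le\frac{\mathbb E_g\max_i|\langle x_i,g\rangle|}{\mathbb E|g|},$$
where $g=(\gamma_1,\dots,\gamma_n)$. For fixed $g$ and $a>0$, Jensen's inequality yields
$$\mathbb E_\Gamma\max_i|\langle x_i,g\rangle|\le\frac1a\Big(\ln(2N)+\sum_{k=1}^n\ln\cosh(a\gamma_k)\Big).$$
Take $a=\sqrt{2\delta}$. Since $\mathbb E\ln\cosh(a\gamma)<a^2/2=\delta$, we obtain
$$\limsup_{n\to\infty}\frac{\mathbb E\operatorname{vrad}K_N}{\sqrt{2\delta n}}\le\frac{\delta+\mathbb E\ln\cosh(a\gamma)}{2\delta}<1 .$$

Now use (15) for $L=B_1^N$, and choose $t$ with $1-\Psi(t)=n/N$. Then $t\sim\sqrt{2\delta n}$ and $f(t)\ge t(1-\Psi(t))=tn/N$. Moreover, $\Psi(t)^{d/n}\ge1/e$ and $\binom Nn^{1/n}\sim eN/n$. Therefore
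$$\Big(\frac{v_n(B_1^N)}{\kappa_n}\Big)^{1/n}\ge\binom Nn^{1/n}f(t)\,\Psi(t)^{d/n}\ge(1-o(1))\sqrt{2\delta n}.$$
Comparing the two estimates proves the first assertion. The second follows from Fatou's lemma. $\square$

## References

[BF] I. Bárány and Z. Füredi, *Approximation of the sphere by polytopes having few vertices*, Proc. Amer. Math. Soc. 102 (1988), 651–659.

[BH] U. Betke and M. Henk, *Intrinsic volumes and lattice points of crosspolytopes*, Monatsh. Math. 115 (1993), 27–33.

[BLM] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[BP] S. Brazitikos and M. Pafis, *Many facets in random polytopes from product and log-concave measures*, arXiv:2608.26692.

[CP] B. Carl and A. Pajor, *Gelfand numbers of operators with values in a Hilbert space*, Invent. Math. 94 (1988), 479–504.

[DGT] N. Dafnis, A. Giannopoulos and A. Tsolomitis, *Asymptotic shape of a random polytope in a convex body*, J. Funct. Anal. 257 (2009), 2820–2839.

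[DS] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in: Handbook of the Geometry of Banach Spaces, Vol. I, Elsevier, 2001, 317–366.

[DFM] M. E. Dyer, Z. Füredi and C. McDiarmid, *Volumes spanned by random points in the hypercube*, Random Structures Algorithms 3 (1992), 91–106.

[F] O. Friedland, *A log-free lower bound for the number of facets of 0/1-polytopes*, arXiv:2608.17127.

[GH] A. Giannopoulos and M. Hartzoulaki, *Random spaces generated by vertices of the cube*, Discrete Comput. Geom. 28 (2002), 255–273.

[G] E. D. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb. 64 (1989), 85–96.

[GW] P. Goodey and W. Weil, *The determination of convex bodies from the mean of random sections*, Math. Proc. Cambridge Philos. Soc. 112 (1992), 419–430.

[GKKMR] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson and H. Rauhut, *On the geometry of polytopes generated by heavy-tailed random vectors*, Commun. Contemp. Math. 24 (2022).

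[GLT] O. Guédon, A. E. Litvak and K. Tatarko, *Random polytopes obtained by matrices with heavy tailed entries*, arXiv:1811.12007.

[KZ] Z. Kabluchko and D. Zaporozhets, *Expected volumes of Gaussian polytopes, external angles, and multiple order statistics*, Trans. Amer. Math. Soc. 372 (2019), 1709–1733.

[Kl] D. J. Kleitman, *On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors*, Adv. Math. 5 (1970), 155–157.

[Ko] J. Komlós, *On the determinant of (0,1) matrices*, Studia Sci. Math. Hungar. 2 (1967), 7–21.

[LT] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[LPRT] A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, *Smallest singular value of random matrices and geometry of random polytopes*, Adv. Math. 195 (2005), 491–523.

[M] P. McMullen, *Inequalities between intrinsic volumes*, Monatsh. Math. 111 (1991), 47–53.

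[NV] H. H. Nguyen and V. Vu, *Random matrices: law of the determinant*, Ann. Probab. 42 (2014), 146–167.

[OT] S. Oymak and J. A. Tropp, *Universality laws for randomized dimension reduction, with applications*, Inf. Inference 7 (2018), 337–446.

[PP] G. Paouris and P. Pivovarov, *Small-ball probabilities for the volume of random convex sets*, Discrete Comput. Geom. 49 (2013), 601–646.

[PPV] G. Paouris, P. Pivovarov and P. Valettas, *On a quantitative reversal of Alexandrov's inequality*, arXiv:1702.05762.

[RS] C. A. Rogers and G. C. Shephard, *Some extremal problems for convex bodies*, Mathematika 5 (1958), 93–102.

[S] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[TV] T. Tao and V. Vu, *On random ±1 matrices: singularity and determinant*, Random Structures Algorithms 28 (2006), 1–23.

[Ts] B. S. Tsirelson, *A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location. II*, Theory Probab. Appl. 30 (1986), 820–828.
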